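# Attracting limit cycles without a Hopf bifurcation in a Rate Control Protocol (RCP) with heterogeneous delays

Claude

*Autonomous unpublished manuscript*

## Abstract

In the single-bottleneck fluid model of the Rate Control Protocol (RCP) without queue feedback, two equal classes of flows lose stability through a super-critical Hopf bifurcation. We show how badly this picture can fail for other distributions of round-trip times (RTTs). Given any continuous, non-negative, periodic load of mean one, we construct one RTT distribution with two properties. The equilibrium is locally stable at *every* gain. At *every sufficiently large* gain there is also an attracting limit cycle whose load approximates the given one. In particular, throughput can be arbitrarily low although no Hopf bifurcation ever occurs. For suitable loads, the phase margin can be kept arbitrarily close to 90° at all gains, which is optimal. The distributions consist of a small atom at zero and a widely spread bounded density. With finitely many flows of positive RTT, the bistability persists over an arbitrarily long interval of gains. In contrast, if finitely many flows are stable at all gains, they have no limit cycle.

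## 1. Introduction

An RCP router advertises one rate to all its flows and updates it from delayed measurements of the load. Kelly, Raina and Voice [8] introduced a proportionally fair fluid model of the protocol and raised the question of whether the update should use the queue size. Abuthahir and Raina [1] approached this through bifurcation theory, for two equal classes of flows. Without queue feedback they found that the first Hopf bifurcation is always super-critical, as it is for a single delay [2]. With queue feedback it can be sub-critical. They recommend using rate mismatch alone.

This suggests a design rule. Without queue feedback, a link with comfortable linear stability margins should not sustain large oscillations. We ask whether any version of the rule holds for general RTT distributions.

The model is the logistic equation with distributed delay, and several positive results are known. Let $a$ be the protocol gain. The condition $a<\pi/2$ gives local stability for all RTTs [5, 8], and $a<1/2$ gives global stability [14]. For a single delay, local stability implies global stability; this is Wright's conjecture, proved in [4]. Gain-independent convergence results hold when the instantaneous feedback dominates [9] and for suitable convex decreasing kernels [11].

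On the negative side, degenerate bifurcations occur in scalar equations with two delays [3]. A logistic equation with *positive* instantaneous feedback can be locally but not globally stable [6]. Counterexamples to the Aizerman and Kalman conjectures also have cycles coexisting with stable equilibria [10], but there the plant and the nonlinearity may be chosen freely. In RCP the nonlinearity is fixed and the kernel must be a probability measure. We know of no earlier example in this class that has a cycle and is locally stable at every gain.

We prove three results, all for a single bottleneck without queue feedback.

1. **An infinite gain margin does not restrict the load on attracting cycles** (Theorem 1). Every continuous, non-negative periodic load of mean one is approximated by an attracting cycle, at all large gains, for one RTT distribution that is locally stable at all gains. Non-negativity and the value of the mean are necessary.
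2. **No attainable phase margin excludes such cycles** (Theorem 2). For suitable loads, the phase margin can exceed any prescribed angle below 90° at all gains. A system with delay cannot reach 90° at all gains.
3. **With finitely many flows, the gain margin at a cycle can be arbitrarily large but not infinite** (Theorem 3).

The examples have very widely spread RTTs, and the cycles are obtained only above a threshold gain that we do not estimate. They limit what local analysis can certify. They do not show that the usual small gains are unsafe.

The construction uses the fact that a periodic solution is unaffected when a delay is increased by a multiple of its period. This underlies extended time-delayed feedback [12, 13] and the reappearance of periodic orbits [15]. We spread the delays over many periods with harmonic weights, which attenuate with almost no phase lag. This stabilizes the equilibrium and the cycle together. Large gains are handled by a limit in which the cumulative rate is a running maximum, as in Skorokhod's reflection problem.

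Section 2 describes the model and the distributions. Section 3 treats local stability, and Section 4 the limit cycles. Section 5 summarizes the contributions. The existence and Floquet calculations are in the Appendix.

## 2. Models

### 2.1 RCP without queue feedback

Let flows $i\in I$ with RTTs $\tau_i$ share a link of target capacity $\gamma C$. As in [1], $\overline T$ is the mean RTT of the flows and
$$\dot R(t)=\frac{aR(t)}{\gamma C\,\overline T}\Big(\gamma C-\sum_{i\in I}R(t-\tau_i)\Big).$$
We absorb the exogenous bifurcation parameter of [1] into $a$. Put $x=|I|R/(\gamma C)$ and let $\mu$ be the empirical distribution of the RTTs. Then
$$\dot x(t)=r\,x(t)\big(1-y(t)\big),\qquad y(t)=\int x(t-s)\,\mu(ds),\qquad r=a/\overline T. \tag{1}$$
We call $x$ the *rate* and $y$ the *load*. An *RTT distribution* is any compactly supported probability measure $\mu$ on $[0,\infty)$ with mean $\overline T>0$.

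Let $\mathbb H=\{\operatorname{Re}\lambda\ge0\}$ and $\tilde\mu(\lambda)=\int e^{-\lambda s}\mu(ds)$. The characteristic equation at $x\equiv1$ is $\lambda+r\tilde\mu(\lambda)=0$. We call the equilibrium *locally stable* if there is no root in $\mathbb H$. The loop transfer function is $rG$, where $G(\lambda)=\tilde\mu(\lambda)/\lambda$.

For $\pi/2<\theta<\pi$ let $\Sigma_\theta=\{\zeta\neq0:|\arg\zeta|<\theta\}$. We say that $\mu$ *has angle* $\theta$ if
$$G(\lambda)\in\Sigma_\theta\quad\text{for all }\lambda\in\mathbb H\setminus\{0\}.$$
Then, at every gain, the equilibrium is locally stable, the phase margin exceeds $\pi-\theta$, and $|1+rG|\ge\sin\theta$ on $\mathbb H\setminus\{0\}$.

An *attracting cycle* is a non-constant positive periodic solution for which the Floquet multiplier $1$ is algebraically simple and all other multipliers lie inside the unit circle. Such a cycle is exponentially orbitally stable [7, Ch. 10].

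For functions on $\mathbb T=\mathbb R/2\pi\mathbb Z$, we write $\langle f\rangle$ for the mean, $\hat f_j=\langle fe^{-ijt}\rangle$, and $(\sigma\circledast f)(t)=\langle\sigma(\cdot)f(t-\cdot)\rangle$. The symbol $*$ is convolution on $\mathbb R$, and $\|\cdot\|$ is the supremum or operator norm.

### 2.2 A family of RTT distributions

Call a real trigonometric polynomial $\phi$ of degree $n\geq1$ *$\theta$-admissible* if

- (P1) $Y:=1-\phi'>0$;
- (P2) $\phi(0)-\phi(t)\ge c(1-\cos t)$ for some $c>0$;
- (P3) $-\hat\phi_j\in\Sigma_\theta$ for $1\le j\le n$.

The function $Y$ will be the target load. By (P2), $Y'(0)=-\phi''(0)>0$. The construction has two parameters: first a small $\eta>0$, and then a large integer $N$. Neither depends on the gain.

**The pulse.** Put $\epsilon=\eta^5$ and $\Gamma(t)=\phi(t)+\epsilon t$. By (P2), for small $\eta$ there are $t_-<t_+$, both tending to $0$ with $\eta$, such that
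$$\Gamma'(t_+)=0,\qquad \Gamma(t_+)-\Gamma(t_-)=2\pi\epsilon.$$
Moreover $\Gamma'>0$ on $[t_-,t_+)$ and $\Gamma<\Gamma(t_+)$ on $(t_+,t_-+2\pi)$. Let $J=(t_-,t_+]$ and $\ell=t_+-t_-$. Taylor's formula gives
$$\ell^2/(4\pi\epsilon)\to1/Y'(0)\qquad(\eta\to0). \tag{2}$$

Define $m(t)=t$ on $J$ and $m(t)=t_+$ on $(t_+,t_-+2\pi]$, and extend by $m(t+2\pi)=m(t)+2\pi$. Unless $t\equiv t_-$ modulo $2\pi$, the point $m(t)$ is the unique maximizer of $\Gamma$ on $(-\infty,t]$. The periodic function
$$x_\infty=1+\epsilon^{-1}\phi'\circ m$$
equals $\Gamma'/\epsilon$ on $J$ and vanishes on the rest of the period. It is non-negative and has mean one. Hence each of its Fourier coefficients tends to $1$ as $\eta\to0$.

**The kernel modulo one period.** Let $\sigma$ be the real trigonometric polynomial of degree $n$ with $\hat\sigma_0=1-\epsilon$ and $\hat\sigma_j=\hat Y_j/\hat x_{\infty,j}$ for $1\le|j|\le n$. Then $\sigma\to Y$ as $\eta\to0$, and
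$$\epsilon\phi'+\sigma\circledast(\phi'\circ m)=0. \tag{3}$$
Put
$$\sigma_1=1-\frac1n\sum_{j=1}^n\sin jt,\qquad \sigma_2=\sigma-\eta\sigma_1,\qquad \rho_w=\eta w\,\sigma_1+w^2\sigma_2\quad(w\in\mathbb C).$$
We have $\sigma_1\ge0$ and $\rho_1=\sigma$. By (P1), $\sigma_2>0$ for small $\eta$.

**Spreading the delays.** Let $H=H_N=\sum_{l=1}^N1/l$ and
$$W(z)=\frac1H\sum_{l=1}^N\frac{z^l}{l}.$$
Write $W=\sum w_lz^l$ and $W^2=\sum w^{(2)}_lz^l$. Define
$$k(s+2\pi l)=\frac1{2\pi}\big(\eta w_l\sigma_1(s)+w_l^{(2)}\sigma_2(s)\big),\qquad 0\le s<2\pi,\quad l\ge0.$$
The function $k$ is non-negative, compactly supported and of bounded variation. For bounded $2\pi$-periodic $f$,
$$\int_0^\infty e^{-\lambda s}k(s)f(t-s)\,ds=\frac1{2\pi}\int_0^{2\pi}e^{-\lambda s}\rho_w(s)f(t-s)\,ds,\qquad w=W(e^{-2\pi\lambda}). \tag{4}$$
In particular $k*f=\sigma\circledast f$ and $\int k=1-\epsilon$. Our RTT distribution $\mu_{\eta,N}$ is an atom of mass $\epsilon$ at $0$ plus the density $k$.

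## 3. Local Stability Analysis

We need two properties of the harmonic weights.

**Lemma 1.** *For $|z|\le1$,*

*(a)* $\operatorname{dist}(W(z),[0,1])\le3/H$;

*(b)* $|1-z|\,|W(z)|\le H^{-1/2}|1-W(z)|$.

*Proof.* (a) Assume $z\ne1$ and let $L=\min(N,\lfloor1/|1-z|\rfloor)$. Then $|\sum_{l\le L}(z^l-1)/l|\le L|1-z|\le1$. If $L<N$, summation by parts gives
$$\Big|\sum_{L<l\le N}\frac{z^l}{l}\Big|\le\frac{2}{(L+1)|1-z|}\le2.$$
Hence $|W(z)-H_L/H|\le3/H$.

(b) Put $A_l=(z+\dots+z^l)/l$ and $c_l=l(w_l-w_{l+1})\ge0$ for $l\ge1$. Then $W=\sum c_lA_l$, $\sum c_l=1$ and $\sum c_l/l=1/H$. Also
$$B:=\frac{1-W}{1-z}=\sum_l c_lB_l,\qquad B_l=\sum_{j=0}^{l-1}\Big(1-\frac jl\Big)z^j.$$
On $|z|=1$, Fejér's identity reads $2\operatorname{Re}B_l-1=l|A_l|^2$. By the Cauchy–Schwarz inequality,
$$|W|^2\le H^{-1}\sum_l c_l\,l|A_l|^2=H^{-1}(2\operatorname{Re}B-1)\le H^{-1}|B|^2$$
there. Since $\operatorname{Re}B\ge1/2$ on the circle, and hence on the disc, the maximum principle applies to $W/B$. ∎

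**Proposition 1.** *Let $\phi$ be $\theta$-admissible. If $\eta$ is small enough and then $N$ is large enough, $\mu_{\eta,N}$ has angle $\theta$.*

*Proof.* We first choose $\eta$ so that, for $0\le w\le1$ and $1\le j\le n$,
$$\frac{\epsilon+\hat\rho_{w,j}}{i}=\zeta_0+w^2\,\frac{\hat\sigma_{2,j}}{i}\in\Sigma_\theta,\qquad\text{where }\zeta_0=-i\epsilon+\frac{\eta w}{2n}. \tag{5}$$
As $\eta\to0$ we have $\hat\sigma_{2,j}/i\to-j\hat\phi_j\in\Sigma_\theta$.

If $w\le\eta^3$, the second summand is $O(\eta^6)$, while $\zeta_0\in\mathbb H$ and $|\zeta_0|\ge\eta^5$. So (5) holds for small $\eta$.

If $w\ge\eta^3$, then $|\arg\zeta_0|\le2n\eta<\pi-\theta$ for small $\eta$. Thus $-\zeta_0$ lies in the convex cone $\mathbb C\setminus\Sigma_\theta$. If the sum in (5) lay in this cone, so would its second summand, which is false.

Now fix $\eta$. Suppose that, along a sequence $N\to\infty$, there are $\lambda\in\mathbb H\setminus\{0\}$ with $G(\lambda)\notin\Sigma_\theta$. By symmetry take $\operatorname{Im}\lambda\ge0$. By (4),
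$$\tilde\mu(\lambda)=\epsilon+\frac1{2\pi}\int_0^{2\pi}e^{-\lambda s}\rho_w(s)\,ds,\qquad w=W(e^{-2\pi\lambda}).$$
Pass to a subsequence on which $\lambda/|\lambda|\to\zeta_1\in\mathbb H$ and, by Lemma 1(a), $w\to w_*\in[0,1]$. We may also assume that $\lambda$ converges or tends to infinity.

If $w_*=0$ or $|\lambda|\to\infty$, then $\tilde\mu(\lambda)\to\epsilon$. Otherwise Lemma 1(b) gives $e^{-2\pi\lambda}\to1$. Then $\lambda\to ij$ for an integer $j\ge0$, and $\tilde\mu(\lambda)\to\epsilon+\hat\rho_{w_*,j}$. This limit is positive if $j=0$ or $j>n$. If $1\le j\le n$, then $\zeta_1=i$ and (5) applies.

In every case $|\lambda|G(\lambda)$ converges to a point of the open cone $\Sigma_\theta$, a contradiction. ∎

## 4. Limit Cycle Analysis

The same distributions carry attracting cycles at all large gains. The following is proved in the Appendix.

**Proposition 2.** *Let $\phi$ be $\theta$-admissible and $\delta>0$. Take $\eta$ small enough and then $N$ large enough. For every sufficiently large $r$, equation (1) with $\mu=\mu_{\eta,N}$ has an attracting cycle, of some period $2\pi/\omega$, such that*
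$$\sup_t|y(t)-Y(\omega t)|<\delta,\qquad \min x<\delta,\qquad \max x>1/\delta.$$

To find admissible polynomials we use, for $n\ge2$,
$$Q_n(t)=(1-\cos t)\sum_{j=1}^{n-1}\frac{(-1)^j}{j}\sin jt=\sum_{j=1}^nb_j\sin jt.$$
When the product is expanded, all contributions to $b_j$ have the sign $(-1)^j$. This, together with Lemma 1(a) at $z=-e^{it}$, gives
$$|b_j|\ge\frac1{2j}\quad(1\le j\le n),\qquad |Q_n(t)|\le3(1-\cos t). \tag{6}$$

### 4.1 Infinite gain margin

**Theorem 1.** *Let $Y_0\ge0$ be continuous and $2\pi$-periodic with mean one, and let $\delta>0$. There are an RTT distribution $\mu$ and a number $a_0$ such that:*

1. *$\mu$ has angle $\theta$ for some $\theta<\pi$. In particular, the equilibrium is locally stable for every $a>0$.*
2. *For every $a\ge a_0$ there is an attracting cycle, of some period $2\pi/\omega$, with*
$$\sup_t|y(t)-Y_0(\omega t)|<\delta,\qquad \min x<\delta,\qquad \max x>1/\delta.$$

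*The measure $\mu$ is an atom of mass less than $\delta$ at zero plus a bounded density.*

*Proof.* Approximate $Y_0$ within $\delta/4$ by a positive trigonometric polynomial $1-\phi_0'$, with $\phi_0$ of degree at most $n$, where $n\ge2$. After a translation of time, $\phi_0$ has a global maximum at $0$. Put
$$\phi=\phi_0+\alpha\,(4\cos t+Q_n).$$
For small $\alpha>0$, (P1) holds and $\|Y-Y_0\|<\delta/2$. By (6), (P2) holds with $c=\alpha$. Also by (6), for all but finitely many $\alpha$ none of $\hat\phi_1,\dots,\hat\phi_n$ is real. Then (P3) holds for some $\theta<\pi$. Apply Proposition 1, and Proposition 2 with $\delta/2$. ∎

On any positive periodic solution $y>0$, and $y$ has mean one because $1-y=(\log x)'/r$. So the class of loads in Theorem 1 cannot be enlarged.

Now take $Y_0$ to vanish outside a fraction $\delta$ of the period. The time average of $\min(y,1)$, which is the load carried within the target capacity, is then at most $2\delta$. Thus an attractor with arbitrarily low throughput can coexist with an equilibrium that is locally stable at every gain.

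### 4.2 Phase margins close to 90°

**Theorem 2.** *Let $\pi/2<\theta<\pi$ and $0<\delta<1$. There are an RTT distribution of angle $\theta$ and a number $a_0$ such that, for every $a\ge a_0$, there is an attracting cycle with*
$$\min y<\delta,\qquad\min x<\delta,\qquad\max x>1/\delta.$$
*No RTT distribution has a phase margin of at least $\pi/2$ at every gain.*

*Proof.* Choose $\nu>0$ with $\pi/2+2\nu<\theta$, and an even $n$ with $\nu H_{n/2}>12$. Let
$$\phi=\alpha\Big(\nu\sum_{j=1}^n\frac{\cos jt}{j}+Q_n\Big),$$
where $\alpha>0$ is fixed by $\max\phi'=1-\delta/2$. Then (P1) holds and $\min Y=\delta/2$.

The inequality $|1-e^{it}|\le|1-e^{i(2l-1)t}|+|1-e^{2ilt}|$ gives
$$\big(1-\cos(2l-1)t\big)+\big(1-\cos2lt\big)\ge\tfrac12(1-\cos t).$$
Group the cosines in pairs and use (6). This yields
$$\phi(0)-\phi(t)\ge\alpha\big(\tfrac14\nu H_{n/2}-3\big)(1-\cos t),$$
which is (P2). Finally $\hat\phi_j=\frac\alpha2(\nu/j-ib_j)$, so $|\arg(-\hat\phi_j)|\le\pi/2+2\nu$ by (6). This is (P3). Apply Proposition 1, and Proposition 2 with $\delta/2$.

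For the last assertion, $\operatorname{Re}G(i\Omega)\to-\overline T<0$ as $\Omega\downarrow0$, and each small $\Omega$ is a crossover frequency for some gain. ∎

For the delay-free equation the phase margin is $\pi/2$ and $\inf_{\mathbb H}|1+rG|=1$. The distributions of Theorem 2 come arbitrarily close to both values, at all gains at once.

### 4.3 Finitely many flows

**Theorem 3.**

*(i) Let $\theta$ and $a_0$ be as in Theorem 1 or Theorem 2, and let $K>a_0$. There is a finite set of flows, with strictly positive RTTs, such that:*

- *for every $a\in(0,K]$, the equilibrium is locally stable with phase margin greater than $\pi-\theta$;*
- *for every $a\in[a_0,K]$, there is an attracting cycle satisfying the bounds of that theorem.*

*(ii) If $\mu$ has finite support and the equilibrium is locally stable at every gain, then (1) has no non-constant positive periodic solution at any gain.*

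*Proof.* (i) Let $\mu$ be the distribution from the theorem. Choose empirical measures $\mu_l\to\mu$ weakly, with atoms in a fixed interval $(0,\tau]$. Their means converge to $\overline T$.

For $a\le K$, all roots in $\mathbb H$ and all crossover points satisfy $|\lambda|\le r$, so they lie in a fixed half-disc. On this half-disc $\tilde\mu$ has no zero and $\tilde\mu_l/\tilde\mu\to1$ uniformly. Also $\sup|\arg G|<\theta$ there, since $\tilde\mu(0)=1$. This proves the first claim for large $l$.

For the second, write (1) as $\dot u=-r\,\mu*(e^u-1)$ with $u=\log x$. For bounded $f$, the map $s\mapsto\int_0^tf(t'-s)\,dt'$ is $2\|f\|$-Lipschitz. Hence
$$\int_0^t\big((\mu_l-\mu)*f\big)(t')\,dt'\to0\quad\text{uniformly in $t$ and in }\|f\|\le1.$$
Apply this and Gronwall's inequality to the equation and to its variational equation. On bounded time intervals, solutions depend continuously on the measure, the gain and the initial function, in $C^1$ for $t\ge0$. Their derivatives with respect to the initial function do so in operator norm.

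Take a Poincaré map of the cycle whose return time is a multiple of the period exceeding $\tau$. This map and its derivative are jointly continuous in the same variables. Near the cycle it is a contraction in an equivalent norm. It therefore keeps a unique nearby fixed point, with spectral radius less than one, under small changes of $(\mu,a)$. The perturbed orbit meets the section again after about one original period. That point is also a nearby fixed point, so the orbit closes there.

The stated bounds are strict, so they persist. Compactness of $[a_0,K]$ gives one $l$ that works for all these gains.

(ii) We first show that $\operatorname{Re}\tilde\mu\ge0$ on $\mathbb H$. Otherwise the image of the open half-plane is open, connected, symmetric about the real axis, and meets both sides of the imaginary axis. It then contains a point $-ic$ with $c>0$.

By simultaneous Diophantine approximation there are $\Omega_l\to\infty$ with $e^{-i\Omega_ls}\to1$ for each atom $s$ of $\mu$. With $r_l=\Omega_l/c$,
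$$\frac{\lambda+i\Omega_l}{r_l}+\tilde\mu(\lambda+i\Omega_l)\to ic+\tilde\mu(\lambda)$$
locally uniformly. Hurwitz's theorem gives an unstable root at gain $r_l$ for large $l$, a contradiction.

Now let $x=e^u$ be a non-constant solution of period $2\pi/\omega$, with Fourier coefficients $\hat x_j$. As in Popov's method, use $\langle\dot u\,(x-1)\rangle=0$ and $\langle\dot u\,\dot x\rangle>0$. By Parseval's identity these become
$$\sum_{j\ge1}\operatorname{Re}\tilde\mu(ij\omega)\,|\hat x_j|^2=0,\qquad\sum_{j\ge1}j\operatorname{Im}\tilde\mu(ij\omega)\,|\hat x_j|^2<0.$$
Every term of the first sum vanishes. Hence $\tilde\mu(ij\omega)=-ic$ for some $j\geq1$ and $c>0$. Then $ij\omega$ is a characteristic root at $r=j\omega/c$, again a contradiction. ∎

In part (i), $a_0$ does not depend on $K$. The ratio between the first gain at which local stability fails and the first gain at which an attracting cycle exists is therefore unbounded over finite sets of flows.

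## 5. Contributions

The super-critical behaviour found in [1] does not extend to a general design rule for RCP without queue feedback. A single RTT distribution can be locally stable at every gain and still have, at every large gain, an attracting cycle with an approximately prescribed load. For suitable loads, its phase margin can also be arbitrarily close to the delay-free value. The class of loads and the bound on the phase margin are both optimal. Finitely many flows reproduce the behaviour on arbitrarily long intervals of gains, but cannot combine a cycle with local stability at all gains.

It would be useful to know how many flows, and how wide a spread of RTTs, a given gain margin at a cycle requires. The corresponding non-linear question with queue feedback is also left open.

## Appendix. Existence and stability of the cycles

We prove Proposition 2. For real $g\in C(\mathbb T)$ and $0<\beta<\infty$ define
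$$S_\beta g(t)=\frac1\beta\log\Big(\beta\epsilon\int_{-\infty}^te^{\beta(g(u)-\epsilon(t-u))}du\Big),\qquad S_\infty g(t)=\max_{u\le t}\big(g(u)-\epsilon(t-u)\big).$$
These maps are monotone and commute with the addition of constants, so they are 1-Lipschitz on $C(\mathbb T)$. For Lipschitz $g$, the integral divided by $e^{\beta S_\infty g(t)}$ lies between $1/(\beta(\operatorname{Lip}g+\epsilon))$ and $2\pi+1/(\beta\epsilon)$. Thus, uniformly for bounded $\operatorname{Lip}g$,
$$\|S_\beta g-S_\infty g\|=O(\beta^{-1}\log\beta). \tag{7}$$

Put $k_\omega(s)=k(s/\omega)/\omega$. Suppose that
$$\epsilon g+k_\omega*S_\beta g=0,\qquad\beta=r/\omega. \tag{8}$$
Set $\xi=S_\beta g$ and $x=e^{\beta(g-\xi)}$. Differentiating the definition of $\xi$, and then (8), gives
$$\xi'=\epsilon(x-1),\qquad g'=-k_\omega*(x-1). \tag{9}$$
So $x'/x=\beta(1-\epsilon x-k_\omega*x)$, and $t\mapsto x(\omega t)$ solves (1). From now on we use the rescaled time, in which the period is $2\pi$.

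### A.1 The limit of infinite gain

We have $S_\infty\phi=\Gamma\circ m-\epsilon t$, with derivative $\phi'\circ m$ almost everywhere. By (3), $\epsilon\phi+k*S_\infty\phi$ is constant. Subtracting this constant from $\phi$ gives a function $g_0$ with
$$\epsilon g_0+k*\xi_0=0,\qquad \xi_0:=S_\infty g_0=g_0\circ m-\epsilon(t-m),\qquad\xi_0'=\phi'\circ m.$$
This solves (8) for $\beta=\infty$ and $\omega=1$. To study its stability, define on complex $C(\mathbb T)$
$$M_wp=\epsilon p+\rho_w\circledast(p\circ m),$$
$$L(\lambda)p(t)=\epsilon p(t)+\int_0^\infty k(s)\,e^{-\lambda(t-m(t-s))}\,p(m(t-s))\,ds.$$
Then $L(0)=M_1$, and $M_1\phi'=0$ by (3). The operators $M_w$ do not depend on $N$.

**Lemma 2.** *For small $\eta$, $\ker M_1=\mathbb C\phi'$. Moreover $\|M_w^{-1}\|\le C_0/|1-w|$ for all $w\ne1$ in a complex neighbourhood of $[0,1]$.*

*Proof.* Let $\mathcal T$ be the space of trigonometric polynomials of degree at most $n$. The range of $M_w-\epsilon$ lies in $\mathcal T$. The constant function is an eigenvector of $M_w$, with eigenvalue $\epsilon+\langle\rho_w\rangle$, which is positive for $w\in[0,1]$.

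For $p\in\mathcal T$ we have, modulo constants,
$$\epsilon^{-1}M_wp=p+\frac1{2\pi\epsilon}\int_J\rho_w(\cdot-s)\big(p(s)-p(t_+)\big)\,ds.$$
By (2), as $\eta\to0$ this tends to
$$p-w^2\,\frac{p'(0)}{Y'(0)}\,Y,$$
locally uniformly in $w\in\mathbb C$. The map $p\mapsto p'(0)Y/Y'(0)$ is a rank-one projection. So the determinant of $\epsilon^{-1}M_w$ on $\mathcal T/\mathbb C$, a polynomial in $w$, tends to $1-w^2$.

By Hurwitz's theorem, for small $\eta$ this determinant has exactly one zero in $|w-1|<3/2$, and that zero is simple. It is $w=1$, because $M_1\phi'=0$. Hence $M_1|_{\mathcal T}$ has a one-dimensional kernel, and the only singularity of $(M_w|_{\mathcal T})^{-1}$ near $[0,1]$ is a simple pole at $1$.

Finally, $\ker M_1\subset\mathcal T$, and
$$M_w^{-1}=\epsilon^{-1}\big(I-(M_w|_{\mathcal T})^{-1}(M_w-\epsilon)\big).\qquad∎$$

**Lemma 3.** *Fix $\eta$ as in Lemma 2. For large $N$:*

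*(a) $L(\lambda)$ is injective if $\lambda\in\mathbb H\setminus\{0\}$ and $|\operatorname{Im}\lambda|\le1/2$;*

*(b) $L(0)q+cL'(0)\phi'=0$ implies $c=0$ and $q\in\mathbb C\phi'$.*

*Proof.* Let $\lambda$ be as in (a), and put $z=e^{-2\pi\lambda}$ and $w=W(z)$. Then $\langle|\rho_w|\rangle\le|w|\le1$. Using (4) and $0\le t-m(t)\le2\pi$, we obtain
$$\|L(\lambda)-\epsilon\|\le|w|,\qquad\|L(\lambda)-M_w\|\le4\pi|\lambda|.$$
If $|w|<\epsilon$, the first bound shows that $L(\lambda)$ is invertible.

Otherwise Lemma 1(b) gives $|1-z|\le H^{-1/2}|1-w|/\epsilon$, which is at most $1/2$ for large $N$. Since $|\operatorname{Im}\lambda|\le1/2$, it follows that
$$|\lambda|\le|1-z|\le H^{-1/2}|1-w|/\epsilon.$$
In particular $w\neq1$. For large $N$, Lemma 1(a) places $w$ in the neighbourhood from Lemma 2, and
$$\|M_w^{-1}\|\,\|L(\lambda)-M_w\|\le4\pi C_0H^{-1/2}/\epsilon\le\tfrac12.$$
So $L(\lambda)$ is invertible and $\|L(\lambda)^{-1}\|\le2C_0/|1-w|\le C/|\lambda|$. This proves (a).

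If the equation in (b) held with $c=1$, then $L(\lambda)(\phi'+\lambda q)=O(\lambda^2)$ as $\lambda\downarrow0$. This contradicts the last bound. So $c=0$, and Lemma 2 applies. ∎

From now on $\eta$ and $N$ are fixed, and constants may depend on them.

### A.2 Existence at all large gains

**Lemma 4.** *For every large $r$, equation (8) has a solution $(g,\omega)$. As $r\to\infty$, $\omega\to1$ and $g\to g_0$ in $C^1(\mathbb T)$.*

*Proof.* Write $g=g_0+q$ and $\omega=1+c$, with $q$ real and $\langle q\phi'\rangle=0$. Define
$$b(t)=-\int_0^\infty s\,k(s)\,\xi_0'(t-s)\,ds,\qquad A(q,c)=L(0)q+cb.$$
Wherever $m(t)\ne t$ we have $\phi'(m(t))=-\epsilon$. Therefore
$$L'(0)\phi'=b+k*\big(\epsilon(t-m)\big)=b+k*(g_0\circ m-\xi_0)=b+L(0)g_0.$$
By Lemma 3(b), $A$ is injective. It is Fredholm of index zero, so it is an isomorphism onto real $C(\mathbb T)$.

Equation (8) reads $A(q,c)+\mathcal R(q,c)=0$, where
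$$\mathcal R(q,c)=k_\omega*(S_\beta g-\xi_0)-k*(q\circ m)+(k_\omega-k)*\xi_0-cb.$$
Put $d=r^{-1/2}$. For a constant $\Lambda$ to be chosen, consider the compact convex set
$$\mathcal K=\{f\in C(\mathbb T;\mathbb R):\ \|f\|\le d,\ \operatorname{Lip}f\le\Lambda d\}.$$
We show that the continuous map $f\mapsto-\mathcal R(A^{-1}f)$ sends $\mathcal K$ into itself.

Since $k$ has bounded variation and compact support, for $\omega$ near $1$ and bounded $h$,
$$\operatorname{Lip}(k_\omega*h)\le C\|h\|,\qquad\|k_\omega-k\|_{L^1}\le C|c|.$$
For the same reason $b$ is Lipschitz. If $f\in\mathcal K$ and $(q,c)=A^{-1}f$, then $\|q\|+|c|\le Cd$. From $\epsilon q=f-k*(q\circ m)-cb$ we also get $\operatorname{Lip}q\le C(1+\Lambda)d$.

*The Lipschitz bound.* By (7),
$$\|S_\beta g-\xi_0\|\le\|q\|+\|S_\beta g_0-\xi_0\|\le Cd.$$
Also $\operatorname{Lip}((k_\omega-k)*\xi_0)\le C|c|\operatorname{Lip}\xi_0$. Hence $\operatorname{Lip}\mathcal R\le C_1d$, with $C_1$ independent of $\Lambda$. We take $\Lambda=C_1$.

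*The supremum bound.* Let $m_q(t)\in[t-2\pi,t]$ maximize $\Gamma+q$ on $(-\infty,t]$. Then
$$0\le S_\infty g(t)-\xi_0(t)-q(m(t))\le\operatorname{Lip}(q)\,|m_q(t)-m(t)|.$$
For $t\not\equiv t_-$, uniqueness of the maximizer gives $m_q(t)\to m(t)$ as $d\to0$, uniformly over $\mathcal K$. Dominated convergence and (7) yield
$$\|S_\beta g-\xi_0-q\circ m\|_{L^1(\mathbb T)}=o(d).$$
The kernel $k_\omega$ is bounded with bounded support, and $\|(k_\omega-k)*(q\circ m)\|=O(d^2)$. So the first two terms of $\mathcal R$ sum to $o(d)$ in the supremum norm.

The last two terms also sum to $o(d)$. Indeed, the derivative of $k_\omega*\xi_0$ in $\omega$ is $-\int sk(s)\xi_0'(t-\omega s)\,ds$. This is continuous in $\omega$, uniformly in $t$, and equals $b$ at $\omega=1$.

Thus $\|\mathcal R\|\le d$ for large $r$, and Schauder's theorem gives a solution. By (9), $g$ is $C^1$, and $\operatorname{Lip}q=O(d)$ gives the convergence. ∎

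**The shape of the solution.** By (9), $\langle x\rangle=1$ and
$$y-Y=\epsilon(x-1)-(g'-\phi').$$
On $\mathbb T\setminus\overline J$ we have $g_0<\xi_0$. So $x\to0$ uniformly on compact subsets of this set as $r\to\infty$. Hence $\min x\to0$ and $\liminf\max x\ge2\pi/\ell$. In particular $x$ is not constant.

The maximum points of $x$ accumulate only on $\overline J$. At such a point $y=1$, that is, $\epsilon x=\epsilon+g'$. Therefore
$$\limsup_{r\to\infty}\|y-Y\|\le\epsilon+\max_{\overline J}\Gamma'\le\epsilon+\|\phi''\|\,\ell.$$
Since $\ell\to0$ with $\eta$, the bounds in Proposition 2 hold when $\eta$ is small enough.

### A.3 Stability at all large gains

**Lemma 5.** *For large $r$, the solution in Lemma 4 gives an attracting cycle.*

*Proof.* The variational equation for $\log x$ is
$$v'=-\beta\big(\epsilon xv+k_\omega*(xv)\big).$$
By Floquet theory [7, Ch. 8], the multipliers of modulus at least one correspond to a finite-dimensional space $\mathcal V$ of complex solutions on $\mathbb R$. This space is invariant under the shift by $2\pi$, and its members grow at most polynomially as $t\to-\infty$. It contains $x'/x$. We must show that $\dim\mathcal V=1$.

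*Step 1: a change of variables.* For $v\in\mathcal V$, let $X$ be the primitive of $xv$ for which $v=-\beta(\epsilon X+k_\omega*X)$. Exactly one such primitive exists, because the total mass is one. Put $V=-k_\omega*X$. Then $X'=\beta x(V-\epsilon X)$.

By (9), $e^{\beta(\xi+\epsilon t)}$ is an integrating factor for this equation. Integration from $-\infty$ gives
$$\epsilon X(t)=\int_{-\infty}^tV(u)\,\pi_t(du),\qquad\pi_t(du)=\beta\epsilon\,e^{\beta(g(u)-\epsilon(t-u)-\xi(t))}\,du.$$
Here $\pi_t$ is a probability measure. Consequently
$$\epsilon V(t)+\int_0^\infty k_\omega(s)\int V(u)\,\pi_{t-s}(du)\,ds=0. \tag{10}$$
The linear map $v\mapsto V$ is injective, commutes with the shift, and sends $x'/x$ to $g'$.

For $V=e^{\lambda t}p$ with $p$ periodic, (10) becomes $L_r(\lambda)p=0$, where
$$L_r(\lambda)p(t)=\epsilon p(t)+\int_0^\infty k_\omega(s)\int e^{-\lambda(t-u)}p(u)\,\pi_{t-s}(du)\,ds.$$
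In particular $L_r(0)g'=0$.

*Step 2: convergence of $L_r$.* The mass of $\pi_t$ decreases by the factor $e^{-2\pi\beta\epsilon}$ from each period to the preceding one. So on any fixed disc in $\lambda$, the operators $L_r(\lambda)$ are holomorphic and uniformly bounded for large $r$. Since $k$ has bounded variation, $L_r(\lambda)-\epsilon$ maps the unit ball into a fixed bounded set of Lipschitz functions.

For $t\not\equiv t_-$, the measure $\pi_t$ concentrates at $m(t)$ as $r\to\infty$. Suppose that $\lambda_r\to\lambda$ and that $p_r\to p$ uniformly. Dominated convergence then gives $L_r(\lambda_r)p_r\to L(\lambda)p$ uniformly.

By Cauchy's formula, the same convergence holds for
$$D_r(\lambda)=\frac{L_r(\lambda)-L_r(0)}{\lambda},\qquad D_r(0)=L_r'(0).$$
We write $D(\lambda)$ for the corresponding quotient formed from $L$.

*Step 3: no further multipliers.* Suppose that $\dim\mathcal V\ge2$ along a sequence $r\to\infty$. Then (10) has a non-zero solution of one of two forms:

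- $V=e^{\lambda t}p$, with $p$ periodic, $\lambda\in\mathbb H\setminus\{0\}$ and $|\operatorname{Im}\lambda|\le1/2$;
- $V=c\,t\,g'+q$, with $q$ periodic and $\langle q\phi'\rangle=0$.

In the first case $\epsilon\le\int k_\omega(s)e^{-s\operatorname{Re}\lambda}ds$, so $\lambda$ stays bounded. Write $p=q+(c/\lambda)g'$ with $\langle q\phi'\rangle=0$, which is possible because $g'\to\phi'$. In the second case put $\lambda=0$. In both cases, after normalization,
$$L_r(\lambda)q+c\,D_r(\lambda)g'=0,\qquad\langle q\phi'\rangle=0,\qquad\|q\|+|c|=1.$$
By Step 2 and the Arzelà–Ascoli theorem, $(\lambda,q,c)$ converges along a subsequence. The limit satisfies
$$L(\lambda)q+c\,D(\lambda)\phi'=0,\qquad\langle q\phi'\rangle=0,\qquad\|q\|+|c|=1.$$
If $\lambda\ne0$, Lemma 3(a) gives $q+(c/\lambda)\phi'=0$. If $\lambda=0$, Lemma 3(b) gives $c=0$ and $q\in\mathbb C\phi'$. In either case orthogonality forces $q=0$ and $c=0$, a contradiction. ∎

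This completes the proof of Proposition 2.
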